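# Sharp Truncation Orders for Long-Horizon Policy Learning in an Unstable Linear Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

Moment methods learn a common policy for infinitely many agents by optimizing a truncated model with $N$ states. We determine how $N$ must grow as the horizon $T$ tends to infinity for the linear–quadratic benchmark of Zhang and Li: $\dot x=\beta x+u$, $\beta\in[-1,1]$, $x(0,\cdot)=1$, with unconstrained open-loop policies.

The optimal cost grows only linearly in $T$, and Legendre moments have a sharp threshold at $N=T$. With $(1+\varepsilon)T$ moments, the cost of every policy is reproduced with exponentially small relative error. With $(1-\varepsilon)T$ moments, the learned policy has exponentially large true cost. A rational basis adapted to $T$ lowers the threshold to $T/\pi$, and no basis does better. The moment method can therefore be improved by exactly the factor $\pi$.

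No linear time-invariant model of order $(1/\pi-\varepsilon)T$ reproduces all costs within a subexponential factor, and nonlinear models with a continuous state still need order proportional to $T$ to do so. Equally spaced samples need $T^2$ agents, up to a logarithmic factor, for uniform relative accuracy. All results extend to any compact parameter interval with $0$ in its interior.

## 1 Introduction

A policy for a very large population is usually learned on a small model and then broadcast to all agents. Zhang and Li (2025) build such models by expanding the population state in an orthonormal basis and keeping $N$ coefficients, called moments. They motivate this by the poor behavior of equally spaced samples, and they state a convergence rate $O(N^{-1/2})$ in the truncation order. Their main linear example is the regulator problem for $\dot x=\beta x+u$, $\beta\in[-1,1]$, where a few polynomial moments suffice in simulations.

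Half of the agents in this example are unstable. The simulations use either the horizon $T=1$ or a discount strong enough to remove the instability. Over a long horizon, an optimizer can save control energy by regulating the modes present in its model while other agents diverge. This raises two questions: how many moments prevent this, and how much could be gained from a better basis or another kind of model?

**Our contributions.** We answer both questions for this example, with the initial state $x_0=1$ used by Zhang and Li and without amplitude constraints on the policy. For $\beta\in[-1,1]$ and $T\to\infty$, the results are as follows.

- The optimal cost, in the normalization of Section 2, is $T/2+O(\log T)$ (Theorem 4).
- Legendre truncation passes from exponential failure to exponential accuracy at $N=T$ (Theorems 6 and 12).
- The best threshold over all bases, including those depending on $T$, is $N=T/\pi$. A rational basis attains it (Theorems 6 and 12).
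- For approximating the costs of all policies, the bound $T/\pi$ holds for every linear time-invariant model. A bound $c_0T$ holds for nonlinear, time-varying models with a continuous state (Theorem 9).
- For equally spaced samples, uniform relative accuracy requires at least a constant times $T^2/\log T$ agents, and it holds when $N/T^2\to\infty$ (Theorems 6 and 13).

**Related works.** Ning et al. (2024) prove convergence and error bounds for Legendre truncations of linear ensembles. For sampled ensembles, Scagliotti (2022) proves convergence of optimal controls, and Melnikov and Milz (2024) obtain Monte Carlo rates. These are approximation results on a given time interval. We know of no earlier sharp threshold for the order as a function of the horizon.

Guth et al. (2023) design stabilizing feedback from finite ensembles. Schönlein and Wirth (2026) show that no bounded linear feedback through a common input exponentially stabilizes an unstable continuum. Olshevsky (2016) bounds worst-case control energy in discrete time using logarithmic capacity. Our energy estimate starts from Bode's integral (Freudenberg and Looze, 1985), used as a sum rule in the manner of Killip and Simon (2003).

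The extremal sets below are weighted Fekete sets (Saff and Totik, 1997). Their variational problem is of the type studied by Lax and Levermore (1983) and Rakhmanov (1996), and the resulting density condition resembles that of Landau (1967). The upper bounds use rational Gauss quadrature (Gautschi, 1993) and contour interpolation (Walsh, 1969). The idea of gaining a constant factor by redistributing Gauss nodes appears in Hale and Trefethen (2008). The quadratic cost of equal spacing goes back to Coppersmith and Rivlin (1992).

## 2 Policy Learning for an Unstable Population over Long Horizons

We first put moment truncations and samples into a common form. We then compute the growth of the optimal cost, using estimates that also drive the lower bounds.

### 2.1 Reduced models of the parameterized system

Fix $a<0<b$, and let $\mu$ be the uniform probability measure on $\Omega=[a,b]$. For a real policy $u\in L^2[0,T]$, consider

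$$\frac{d}{dt}x(t,\beta)=\beta x(t,\beta)+u(t),\qquad x(0,\beta)=1,\qquad\beta\in\Omega. \tag{1}$$

Write $x_t=x(t,\cdot)$. For a finite measure $\sigma$ on $\Omega$, let $\|\cdot\|_\sigma$ be the $L^2(\sigma)$ norm, and put

$$J_\sigma(u)=\|u\|^2+\int_0^T\|x_t\|_\sigma^2\,dt+\|x_T\|_\sigma^2 .$$

This functional has a unique minimizer $u_\sigma$. The true cost is $J=J_\mu$, and the optimal cost is $V_T=\min J$. For $\Omega=[-1,1]$, the finite-horizon cost of Zhang and Li is $2J$.

We write $y_t$ for the solution of (1) with zero initial state, and $J^0_\sigma$, $J^0$ for the corresponding costs. Then

$$J_\sigma(u+v)+J_\sigma(u-v)=2J_\sigma(u)+2J^0_\sigma(v). \tag{2}$$

**Reduced ensembles.** A *reduced ensemble of order $N$* is a measure $\sigma=\sum_{j=1}^Nw_j\delta_{\beta_j}$ with nodes $\beta_j\in\Omega$ and weights $w_j\ge0$ of total mass at most $3$. Any other fixed bound on the mass would do. The *uniform sample* has $N\ge2$ equally spaced nodes, including $a$ and $b$, with weights $1/N$.

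Every moment truncation is a reduced ensemble. Given real orthonormal functions $\Phi_0,\dots,\Phi_{N-1}\in L^2(\mu)$, the truncated system is

$$\dot m=\mathsf Am+\mathsf Bu,\qquad m(0)=\mathsf B,\qquad \mathsf A_{ij}=\langle\Phi_i,\beta\Phi_j\rangle,\quad \mathsf B_i=\langle\Phi_i,1\rangle .$$

Its cost has $|m(t)|^2$ in place of $\|x_t\|_\mu^2$. Diagonalizing $\mathsf A$ shows that this cost is $J_\sigma$, where the nodes are the eigenvalues of $\mathsf A$ and the weights are the squared coordinates of $\mathsf B$ in an orthonormal eigenbasis. For the Legendre basis on $\Omega$, the nodes are the zeros of the Legendre polynomial of degree $N$.

The Chebyshev system in Appendix D.1 of Zhang and Li also has this form, after its cost is halved. With $N$ states, its nodes are $\cos(j\pi/(N+1))$, and its mass is at most $2\sum_{j\ge0}(4j^2-1)^{-2}<3$.

**Accuracy and failure.** The relative error of a reduced ensemble is

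$$\operatorname{err}(\sigma)=\sup_u\big|J_\sigma(u)/J(u)-1\big|.$$

If $\operatorname{err}(\sigma)\le\eta<1$, the learned policy satisfies $J(u_\sigma)\le\frac{1+\eta}{1-\eta}V_T$.

We say that $\sigma$ *fails at rate $c$* if $\min J_\sigma\le V_T-cT$ and

$$J_\sigma(u)\le\min J_\sigma+cT\quad\Longrightarrow\quad J(u)\ge e^{cT}.$$

Failure thus affects approximate minimizers as well as $u_\sigma$.

Throughout, $T\ge2$. Positive constants $c,C$, and the meaning of "large $T$," depend only on $a,b$ and on fixed parameters such as $\varepsilon$ or a test function. A hat denotes the Laplace transform.

### 2.2 Growth of the optimal cost

Let $\mathbb H=\{\operatorname{Re}z>0\}$, and define

$$G(z,s)=\log\Big|\frac{z+s}{z-s}\Big|,\qquad d\nu(s)=\frac{s\,ds}{\pi\sqrt{b^2-s^2}}\quad(0<s<b).$$

The measure $\nu$ has mass $b/\pi$, and $\int s\,d\nu=b^2/4$.

The branch of $\sqrt{z^2-b^2}$ asymptotic to $z$ maps $\mathbb H\setminus(0,b]$ onto $\mathbb H$. Let $h(z)$ be its real part there, and set $h=0$ elsewhere. Then $h$ is continuous and nonnegative. Elementary integration gives

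$$-\int\frac{2s}{z^2-s^2}\,d\nu(s)=1-\frac z{\sqrt{z^2-b^2}},\qquad z\notin[-b,b].$$

Integrating this identity from infinity and taking real parts yields

$$\int G(z,s)\,d\nu(s)=\operatorname{Re}z-h(z),\qquad z\in\mathbb H, \tag{3}$$

where points of $(0,b]$ are covered by continuity. Evaluating the same identity at $z=i\omega$ gives

$$\chi(\omega):=\int\frac{2s}{s^2+\omega^2}\,d\nu(s)=1-\frac{|\omega|}{\sqrt{\omega^2+b^2}} . \tag{4}$$

**Lemma 1 (Energy–error inequality).** *Every policy satisfies*

$$\|x_T\|_\mu^2\ge c\exp\Big[\frac\pi b\Big(\frac{b^2T}2-\|u\|^2\Big)\Big].$$

*Proof.* By continuity, we may assume $u\in C_c^\infty(0,T)$. Put $F=1+\hat u$, so that $x_T(\beta)=e^{\beta T}F(\beta)$. The function $F$ is entire and equals $1+O(|z|^{-2})$ on $\overline{\mathbb H}$. Let $z_j$ be its finitely many zeros in $\mathbb H$, and let $f(\omega)=|F(i\omega)|^2$. For $s>0$, the Poisson–Jensen formula reads

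$$\log F(s)^2=-2\sum_jG(z_j,s)+\frac1{2\pi}\int_{\mathbb R}\frac{2s}{s^2+\omega^2}\log f(\omega)\,d\omega . \tag{5}$$

Multiplying by $s$ and letting $s\to\infty$ gives Bode's identity $\frac1{2\pi}\int\log f=2\sum_j\operatorname{Re}z_j$. Also $\int(F(i\omega)-1)\,d\omega=2\pi u(0)=0$, so Plancherel's theorem gives $\|u\|^2=\frac1{2\pi}\int(f-1)$.

Integrate (5) against $\nu$, and use these two identities together with (3), (4) and $h\ge0$. We obtain

$$\|u\|^2+\int\log F^2\,d\nu\ge\frac1{2\pi}\int_{\mathbb R}\big[f-1-(1-\chi)\log f\big]\,d\omega .$$

The integrand is smallest at $f=1-\chi$, where it equals $-\chi-(1-\chi)\log(1-\chi)\ge-\chi^2$. Since $\chi\in L^2(\mathbb R)$,

$$\int\log x_T^2\,d\nu\ge\frac{b^2T}2-\|u\|^2-C .$$

Let $\bar\nu=\pi\nu/b$, a probability measure. Jensen's inequality gives

$$\log\|x_T\|^2_\mu\ge\int\log x_T^2\,d\bar\nu-\int\log\frac{d\bar\nu}{d\mu}\,d\bar\nu .$$

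The last integral is finite, which proves the lemma. ∎

We construct inexpensive policies from the Blaschke products

$$B_S(z)=\prod_{s\in S}\frac{z-s}{z+s},\qquad S\subset(0,b]\text{ finite}.$$

**Lemma 2 (Blaschke policies).** *Let $\sigma$ be a reduced ensemble. Suppose that $|S|\le1+bT/2$ and that $|B_S(\beta)|\le e^{-\beta T}$ at every positive node. Then $\min J_\sigma\le2\sum_{s\in S}s+C$.*

*Proof.* See Appendix A. ∎

The next lemma selects $S$ among the nodes. It shows that energy is saved whenever the selected points are not distributed like $T\nu$.

**Lemma 3 (Extremal subsets).** *Every finite $X\subset(0,b]$ has a subset $S$ with the following properties.*

1. *$|B_S(\beta)|\le e^{-\beta T}$ for $\beta\in X$, and $|B_{S\setminus\{s\}}(s)|\ge e^{-sT}$ for $s\in S$.*
2. *$|S|\le1+bT/2$.*
3. *For every real $\phi\in C_c^\infty(0,\infty)$,*

$$2\sum_{s\in S}s\le\frac{b^2T}2-\frac{c_\phi}T\Big(T\int\phi\,d\nu-\sum_{s\in S}\phi(s)\Big)^2+C_\phi\log T. \tag{6}$$

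*Proof.* Choose $S\subseteq X$ to maximize

$$T\sum_{s\in S}s-\sum_{s,s'\in S,\ s<s'}G(s,s').$$

Neither adding nor removing a point increases this quantity, which gives property 1. If $s$ is the smallest point of $S$, then $G(s,s')\ge2s/b$ for each other $s'\in S$. Hence $(|S|-1)2s/b\le Ts$, which is property 2.

For property 3, put $\eta=T^{-2}$ and

$$G_\eta(s,s')=G(s+i\eta,s')=2\int_0^\infty\sin(ks)\sin(ks')\,e^{-\eta k}\,\frac{dk}k .$$

Let $\tau=T\nu-\sum_{s\in S}\delta_s$ and $\Lambda(k)=\int\sin(ks)\,d\tau(s)$. Then

$$\mathcal E:=\iint G_\eta\,d\tau\,d\tau=2\int_0^\infty\Lambda(k)^2e^{-\eta k}\,\frac{dk}k\ge0 .$$

Write $\Sigma=\sum_{s\in S}s$. We expand $\mathcal E$ and use $G_\eta\le G$.

- By (3), the continuous part is at most $T^2b^2/4$.
- For $0<s\le b$, the number $(s+i\eta)^2-b^2$ has negative real part and imaginary part $2s\eta$, so $h(s+i\eta)\le\sqrt{b\eta}$. By (3), the cross terms are at most $-2T\Sigma+2\sqrt b\,|S|$.
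- By property 1, the off-diagonal discrete terms sum to at most $T\Sigma$.
- By property 2, the diagonal terms sum to at most $CT\log T$.

It follows that

$$2\Sigma\le b^2T/2-2\mathcal E/T+C\log T. \tag{7}$$

Now write $\phi(s)=\int_0^\infty\psi(k)\sin(ks)\,dk$ with $\psi$ rapidly decreasing, so that $\int\phi\,d\tau=\int\psi\Lambda\,dk$. Since $|\Lambda|\le CT$, inserting the factor $e^{-\eta k/2}$ changes the last integral by at most $C_\phi$. Cauchy–Schwarz then gives $(\int\phi\,d\tau)^2\le C_\phi(\mathcal E+1)$. Together with (7), this proves (6). ∎

**Theorem 4 (Linear growth of the optimal cost).** *For $T\ge2$,*

$$\frac{b^2T}2-C\le V_T\le\frac{b^2T}2+C\log T .$$

*Proof.* The lower bound follows from Lemma 1, since $ce^{\pi r/b}-r$ is bounded below on $\mathbb R$.

Let $\sigma_N$ be the uniform sample. Lemmas 2 and 3, with $\phi=0$, give $\min J_{\sigma_N}\le b^2T/2+C\log T$ for all $N$. In particular, the minimizers are bounded in $L^2$ for fixed $T$. On bounded sets of policies, the functions $x_t$ are uniformly bounded and equicontinuous on $\Omega$, so $J_{\sigma_N}\to J$ uniformly there. Therefore

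$$\lim_{N\to\infty}\min J_{\sigma_N}=V_T, \tag{8}$$

and the upper bound follows. ∎

**Remark (A continuum form of Bode's sum).** For finitely many distinct unstable modes, the least stabilizing energy after an impulse is $2\sum_j\beta_j$ (see Braslavsky et al., 2007). For the continuum, Theorem 4 gives instead a cost $b^2/2$ per unit time. This number is the half-plane capacity of the unstable spectrum $(0,b]$ (Lawler, 2005).

## 3 Lower Bounds on the Order of Reduced Models

A model with too few nodes admits a policy whose energy is below $b^2T/2$ by a multiple of $T$. By Lemma 1, the true population diverges under any such policy. We first make this argument precise and then treat more general models.

### 3.1 A necessary density of agents

**Proposition 5.** *Let $0\le\phi\in C_c^\infty(0,\infty)$, extended by zero, and let $\varepsilon>0$. There is $c>0$ such that, for large $T$, every reduced ensemble with*

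$$\sum_j\phi(\beta_j)\le T\Big(\int\phi\,d\nu-\varepsilon\Big)$$

*fails at rate $c$.*

*Proof.* Apply Lemma 3 to the set of positive nodes. Since $\sum_S\phi\le\sum_j\phi(\beta_j)$, Lemma 2 and (6) give $\min J_\sigma\le b^2T/2-2c_1T$ for some $c_1>0$ and large $T$. By Theorem 4, this is at most $V_T-c_1T$.

If $J_\sigma(u)\le\min J_\sigma+c_1T$, then $\|u\|^2\le b^2T/2-c_1T$. Lemma 1 now shows that $J(u)$ is exponentially large. ∎

To apply this criterion, compare $\nu$ with the arcsine law $d\mu_{\rm eq}=ds/\big(\pi\sqrt{(b-s)(s-a)}\big)$. The density $\rho=d\nu/d\mu_{\rm eq}$ vanishes on $[a,0]$, and

$$\rho(s)=s\sqrt{\frac{s-a}{s+b}},\qquad0\le s\le b .$$

It is continuous and nondecreasing. The two thresholds are its mean and its maximum:

$$\kappa_*=\int\rho\,d\mu_{\rm eq}=\frac b\pi,\qquad \kappa_P=\max\rho=\sqrt{\frac{b(b-a)}2}.$$

**Theorem 6 (Failure below the thresholds).** *Fix $\varepsilon,K>0$. There is $c>0$ such that, for large $T$, each of the following fails at rate $c$:*

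*(a) every reduced ensemble, and hence every moment truncation, of order $N\le(\kappa_*-\varepsilon)T$;*

*(b) the Legendre truncation of order $N\le(\kappa_P-\varepsilon)T$ and, for $\Omega=[-1,1]$, the Chebyshev system of such order;*

*(c) the uniform sample of order $N\le KT$.*

*Proof.* In each case we exhibit a test function for Proposition 5.

(a) Take $0\le\phi\le1$ with $\int\phi\,d\nu\ge\kappa_*-\varepsilon/2$.

(b) Both families of nodes have limiting distribution $\mu_{\rm eq}$ (Szegő, 1975). Thus $\sum_j\phi(\beta_j)=N\int\phi\,d\mu_{\rm eq}+o(T)$, uniformly for $N\le\kappa_PT$. Take $\phi$ with $\phi(b)>0$ whose support meets $\Omega$ only where $\rho\ge\kappa_P-\varepsilon/2$.

(c) Here $\sum_j\phi(\beta_j)=N\int\phi\,d\mu+O(1)$. Since $d\nu/d\mu\to\infty$ at $b$, we can take $\phi\ne0$ supported where $d\nu/d\mu\ge K+1$. ∎

In these ranges the truncated optimal value lies below the true one. The opposite inequality, used in Section 3.2 of Zhang and Li (2025), therefore does not hold for this example.

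### 3.2 Models beyond moment truncation

We need two auxiliary facts. The first is also the basis of Section 4.

**Lemma 7 (Growth of states in the parameter).** *Let $f=x_t$ or $f=y_t$, where $0\le t\le T$, and let $\iota=1$ or $\iota=0$ be the corresponding initial value. Put*

$$M_t=\max\Big\{\iota+\sqrt T\|u\|,\ \max_{[0,b]}|f|\Big\}.$$

*Then $f$ is entire, $|f(z)|\le M_te^{Th(z)}$ on $\mathbb C$, and $M_t\le CT(\iota+\|u\|+\|f\|_\mu)$. In particular,*

$$\max_{[0,b]}y_T^2\le CT^2J^0(u). \tag{9}$$

*Proof.* Variation of constants shows that $f$ is entire and that

$$|f(z)|\le(\iota+\sqrt T\|u\|)\,e^{t\max(\operatorname{Re}z,0)}.$$

This settles the closed left half-plane. On $\mathbb H\setminus(0,b]$, the function $f(z)e^{-t\sqrt{z^2-b^2}}$ is bounded and analytic, with boundary modulus at most $M_t$. The Phragmén–Lindelöf principle gives the growth bound.

Within distance $T^{-2}$ of $\Omega$ we have $h\le C/T$. Cauchy's estimate therefore gives $|f'|\le CT^2M_t$ on $\Omega$. If $M_t=\max_{[0,b]}|f|$, then $|f|\ge M_t/2$ on an interval of length $cT^{-2}$, and so $M_t\le CT\|f\|_\mu$. The other case is immediate. ∎

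**Lemma 8.** *For each $L\ge2$ there is a set $S_L\subset(0,b]$ with $|S_L|\le1+bL/2$ and $|B_{S_L}(\beta)|\le2e^{-\beta L}$ on $[0,b]$. It can be chosen so that, for every fixed $0<\delta<b$, the space*

$$\mathcal V_{L,\delta}=\operatorname{span}\{t\mapsto e^{-st}:s\in S_L,\ s\ge\delta\}\subset L^2(0,\infty)$$

*has dimension at least $(\nu([\delta,b])-o(1))L$ as $L\to\infty$. Moreover, for every input $w\in\mathcal V_{L,\delta}$ of norm one, there is $s\in[\delta,b]$ with*

$$|y_t(s)|\ge cL^{-1}e^{s(t-L)}-(2\delta)^{-1/2}\qquad\text{for all }t\ge0. \tag{10}$$

*Proof.* Work with horizon $L$. By (8), there is a uniform sample $\sigma$ with mesh at most $e^{-bL}/L$ and $\min J_\sigma\ge V_L-1$. Obtain $S_L$ from its positive nodes by Lemma 3.

The bound on $B_{S_L}$ is trivial for $\beta\le1/(2L)$. For larger $\beta$, the Schwarz–Pick inequality gives $|B_{S_L}'(\beta)|\le1/(2\beta)\le L$, and the bound follows by comparison with the next node to the right.

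Lemma 2 and Theorem 4 give $2\sum_{S_L}s\ge b^2L/2-C$. By (6), $L^{-1}\sum_{S_L}\phi\to\int\phi\,d\nu$ for every test function $\phi$. This gives the dimension bound.

Finally, let $S=S_L\cap[\delta,b]$. Lagrange interpolation in the span of the functions $1/(z+s)$, $s\in S$, gives

$$\hat w(z)=\sum_{s\in S}\hat w(s)\,\frac{2s}{z+s}\,\frac{B_{S\setminus\{s\}}(z)}{B_{S\setminus\{s\}}(s)} .$$

Removing factors increases the modulus of a Blaschke product in $\mathbb H$, so $|B_{S\setminus\{s\}}(s)|\ge e^{-sL}$. Plancherel's theorem now yields

$$1\le\sqrt{2b}\,|S|\max_{s\in S}|\hat w(s)|e^{sL}.$$

Inequality (10) follows from this and

$$y_t(s)=e^{st}\hat w(s)-\int_t^\infty e^{s(t-r)}w(r)\,dr, \tag{11}$$

where the integral is at most $\|w\|/\sqrt{2s}$ in modulus. ∎

**General models.** A *linear time-invariant model of order $N$* has dynamics $\dot m=\mathsf Am+\mathsf Bu$ in $\mathbb R^N$, with arbitrary matrices and initial state. Its cost $\tilde J$ is the integral of a time-independent quadratic form in $(m,u)$, plus a quadratic form in $m(T)$.

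A *state model of order $N$* is any real functional that can be written, for each $t$, as

$$\tilde J(u)=R_t(u^-)+Q_t\big(m_t(u^-),u^+\big).$$

Here $u^-$ and $u^+$ are the parts of $u$ before and after $t$, and $m_t:L^2[0,t]\to\mathbb R^N$ is continuous. The functions $R_t$ and $Q_t$ are arbitrary. This covers nonlinear, time-varying dynamics with additive costs.

Both kinds of model may depend on $T$. The *distortion* of a model is the least $D\in[1,\infty]$ such that $D^{-1}J\le\tilde J\le DJ$ for all policies, with $D=\infty$ if no finite value works.

**Theorem 9 (Order of general models).**

*(a) For each $\varepsilon>0$ there is $c>0$ such that, for large $T$, every linear time-invariant model of order $N\le(\kappa_*-\varepsilon)T$ has distortion at least $e^{cT}$.*

*(b) There is $c_0>0$ such that, for large $T$, every state model of order $N\le c_0T$ has distortion at least $e^{bT/8}$.*

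*Proof.* We may assume that the distortion $D$ is finite.

(a) Replacing $u$ by $\lambda u$ and letting $\lambda\to\infty$ gives $D^{-1}J^0\le\tilde J^0\le DJ^0$, where $\tilde J^0$ is the model cost from the zero state.

Fix $\delta>0$ so small that $(1-2\delta)\nu([\delta,b])>\kappa_*-\varepsilon$. Put $L=(1-2\delta)T$ and $t=(1-\delta)T$. For large $T$ we have $\dim\mathcal V_{L,\delta}>N$. Hence some unit vector $w\in\mathcal V_{L,\delta}$ drives the model from $m(0)=0$ to $m(t)=0$.

Let $v=w1_{[0,t]}$, and let $v_1$ be $v$ delayed by $\delta T$. In both cases the model state is zero outside the active interval. Therefore $\tilde J^0(v)=\tilde J^0(v_1)$, and

$$D^2\ge J^0(v)/J^0(v_1).$$

Let $y$ be the true response to $v$, and let $M=\max_{[0,b]}|y_t|$. By (10), $M\ge e^{3\delta^2T/4}$ for large $T$. Since $|y_t(\beta)|\le\sqrt Te^{\beta T}$ on $[0,b]$, the maximum is attained at some $\beta_0\ge\delta^2/2$. Thus $|y_T(\beta_0)|\ge e^{\delta^3T/2}M$, and (9) gives

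$$J^0(v)\ge cT^{-2}e^{\delta^3T}M^2.$$

For $r\le t$ we have $|y_r|\le M+\sqrt T$ on $\Omega$. This follows by integrating backward from $t$ when $\beta\ge0$, and forward from $0$ when $\beta<0$. Hence $J^0(v_1)\le CTM^2$, and $D^2\ge cT^{-3}e^{\delta^3T}$.

(b) Let $0<\theta\le1/6$ be a small constant, and put $t=2\theta T$ and $\mathcal V=\mathcal V_{\theta T,b/2}$. For a unit vector $w\in\mathcal V$, set $v^-=w1_{[0,t]}$. By (10), $|y_t(s)|\ge1$ at some $s\ge b/2$ when $T$ is large. With no input after time $t$, (9) gives

$$J^0(v^-)\ge cT^{-2}e^{2bT/3}. \tag{12}$$

We next continue $v^-$ at much lower cost. Let $B=B_{S_T}$. Take the causal function with Laplace transform $\widehat{v^-}/B$, and let $g$ be its restriction to $[0,t]$, extended by zero. For $R\ge2b$ we have $|1/B|\le e^{CT/R}$ on $\operatorname{Re}z\ge R$. Plancherel's theorem on the line $\operatorname{Re}z=R=\theta^{-1/2}$ gives

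$$\|g\|\le e^{Rt+CT/R}\le e^{C'\sqrt\theta\,T},$$

with $C'$ independent of $\theta$.

Define $v$ by $\hat v=B\hat g$. Then $\|v\|_{L^2(0,\infty)}=\|g\|$, and $v=v^-$ on $[0,t]$ by causality. The response to $v$ is at most $3\sqrt T\|g\|$ in modulus on $[0,T]\times\Omega$. For $\beta\le1/T$ this follows from variation of constants. For $\beta>1/T$ it follows from (11) and $|B(\beta)|\le2e^{-\beta T}$. We can therefore fix $\theta$ so that $J^0(v)\le e^{bT/3}$ for large $T$.

Choose $c_0$ so that $\dim\mathcal V>c_0T$ for large $T$, and put $\lambda=J(0)^{1/2}$. By the Borsuk–Ulam theorem, some unit $w\in\mathcal V$ has $m_t(\lambda v^-)=m_t(-\lambda v^-)$. Let $v^\sharp=2v^--v$, which reverses the sign of $v$ after time $t$. The form of $\tilde J$ gives

$$\tilde J(\lambda v)+\tilde J(-\lambda v)=\tilde J(\lambda v^\sharp)+\tilde J(-\lambda v^\sharp).$$

The triangle inequality for the norm $\sqrt{J^0}$ gives $J^0(v^\sharp)\ge J^0(v^-)$ for large $T$. By (2) and (12),

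$$D^2\ge\frac{1+J^0(v^\sharp)}{1+J^0(v)}\ge e^{bT/4}. \qquad∎$$

## 4 Moment Kernels That Attain the Lower Bounds

We now show that the thresholds $\kappa_*$ and $\kappa_P$ are sharp. The estimates must hold for all policies, since the learned policy depends on the model. Lemma 7 supplies this uniformity. We then compare moments with sampling.

### 4.1 Rational moment kernelization

Put $z(\zeta)=\frac{a+b}2+\frac{b-a}4(\zeta+\zeta^{-1})$, which maps the unit circle onto $\Omega$. Given a list $\alpha_1,\dots,\alpha_{N-1}$ in the open unit disk that is invariant under conjugation, define

$$\Pi(\zeta)=\prod_k(1-\bar\alpha_k\zeta),\qquad \mathcal B(\zeta)=\zeta\prod_k\frac{\zeta-\alpha_k}{1-\bar\alpha_k\zeta},\qquad q(z(\zeta))=\Pi(\zeta)\Pi(1/\zeta).$$

Then $q$ is a real polynomial of degree less than $N$, positive on $\Omega$. We use an orthonormal basis of

$$E=\{p/q:\ p\text{ a real polynomial},\ \deg p<N\}.$$

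This space contains the constants, so one can take $\Phi_0=1$. Choosing every $\alpha_k=0$ gives the Legendre truncation.

**Lemma 10.** *Let $\sigma$ be the moment truncation associated with $E$. For $\xi>0$, put*

$$\Delta=\frac2{1-e^{-\xi}}\max_{|w|=e^\xi}\frac{e^{Th(z(w))}}{|\mathcal B(w)|}.$$

*Every state $x_t$ is within uniform distance $\Delta M_t$ of $E$ on $\Omega$. For large $T$ and all $u$,*

$$\big|\sqrt{J_\sigma(u)/J(u)}-1\big|\le CT^{3/2}\Delta .$$

*Proof.* Let $f(\zeta)=x_t(z(\zeta))=\sum_{k\in\mathbb Z}f_k\zeta^k$ and $g(\zeta)=\sum_{k\ge0}f_k\zeta^k$. By symmetry, $f(\zeta)=g(\zeta)+g(1/\zeta)-f_0$. Define

$$g_N(\zeta)=\frac1{2\pi i}\oint_{|w|=e^\xi}\Big(1-\frac{\mathcal B(\zeta)}{\mathcal B(w)}\Big)\frac{f(w)}{w-\zeta}\,dw .$$

After multiplication by $\Pi(\zeta)$, the bracket is a polynomial in $\zeta$ of degree at most $N$ that vanishes at $\zeta=w$. Hence $\Pi g_N$ is a polynomial of degree less than $N$, and

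$$g_N(\zeta)+g_N(1/\zeta)-f_0=\frac{p(z(\zeta))}{q(z(\zeta))},\qquad\deg p<N.$$

On the unit circle $|\mathcal B|=1$, so Cauchy's formula and Lemma 7 give $|g-g_N|\le\Delta M_t/2$ there. Taking the real parts of the coefficients of $p$ proves the first claim.

Let $\mathsf A$ be the compression to $E$ of multiplication by $\beta$. For $\deg p<N$ we have $p(\mathsf A)(1/q)=p/q$. In particular, $q(\mathsf A)(1/q)=1$. The operator $q(\mathsf A)$ is invertible because the spectrum of $\mathsf A$ lies in $\Omega$. Thus $r(\mathsf A)1=r$ for every $r\in E$, and taking norms gives $\|r\|_\sigma=\|r\|_\mu$.

In particular, $\sigma$ is a probability measure, and the first claim implies

$$\big|\|x_t\|_\sigma-\|x_t\|_\mu\big|\le2\Delta M_t .$$

For large $T$, Theorem 4 gives $J\ge1$, so Lemma 7 yields

$$\int_0^TM_t^2\,dt+M_T^2\le CT^3J(u). \tag{13}$$

The triangle inequality completes the proof. ∎

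Let $\varrho(\theta)=\rho(z(e^{i\theta}))$. This function is even and continuous, with mean $\kappa_*$ and maximum $\kappa_P$.

**Lemma 11.** *For small $\xi>0$ and all $\theta$, we have $h(z(e^{\xi+i\theta}))\le\xi\varrho(\theta)+C\xi^2$.*

*Proof.* We may assume $\operatorname{Re}z(e^{\xi+i\theta})>0$. Put $s=z(e^{i\theta})$. On the segment from $i\theta$ to $\xi+i\theta$ we have $\operatorname{Re}z(e^w)=s+O(\xi^2)$. Hence $s\ge-C\xi^2$, and

$$\Theta(w)=\sqrt{b-a}\,\sinh(w/2)\sqrt{z(e^w)+b}$$

is analytic near this segment, with a uniformly bounded second derivative.

Since $\Theta^2=z^2-b^2$, the quantity to be bounded is $|\operatorname{Re}\Theta(\xi+i\theta)|$. The value $\Theta(i\theta)$ is imaginary, and differentiating $\Theta^2$ gives

$$|\Theta'(i\theta)|=|s|\sqrt{\frac{s-a}{s+b}}\le\varrho(\theta)+C\xi^2 .$$

Taylor's theorem proves the lemma. ∎

**Theorem 12 (Accuracy above the thresholds).** *For each $\varepsilon>0$ there is $c>0$ such that the following hold for large $T$.*

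*(a) There is an orthonormal system of $N\le(\kappa_*+\varepsilon)T$ rational functions, depending on $T$, whose moment truncation has $\operatorname{err}(\sigma)\le e^{-cT}$.*

*(b) Every Legendre truncation of order $N\ge(\kappa_P+\varepsilon)T$ has $\operatorname{err}(\sigma)\le e^{-cT}$.*

*Proof.* By Lemma 10, it suffices to make $\Delta$ exponentially small.

(a) Let $P_r(\theta)=(1-r^2)/|1-re^{i\theta}|^2$ be the Poisson kernel, and let $*$ denote convolution with respect to $d\theta/2\pi$. Put $\varrho_\varepsilon=\varrho+\varepsilon/2$, and fix $r<1$ such that $P_r*\varrho_\varepsilon\ge\varrho+\varepsilon/3$. Uniformly in $\theta$,

$$\ell_\xi(\theta):=\log\Big|\frac{e^{\xi+i\theta}-r}{1-re^{\xi+i\theta}}\Big|=\xi P_r(\theta)+O(\xi^2).$$

By Lemma 11, we can fix $\xi>0$ with $re^\xi<1$ and

$$(\ell_\xi*\varrho_\varepsilon)(\theta)\ge h(z(e^{\xi+i\theta}))+\xi\varepsilon/4\qquad\text{for all }\theta.$$

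Set $N-1=\lfloor(\kappa_*+\varepsilon/2)T\rfloor$. Let $\theta_k$ be the quantile at level $(k-\frac12)/(N-1)$ of the probability density proportional to $\varrho_\varepsilon$ on $[-\pi,\pi]$. The list $\alpha_k=re^{i\theta_k}$ is invariant under conjugation, and $T^{-1}\sum_k\delta_{\theta_k}$ converges weakly to $\varrho_\varepsilon\,d\theta/2\pi$.

The translates of $\ell_\xi$ are uniformly bounded and equicontinuous. For large $T$ and all $\theta$, we therefore have

$$\log|\mathcal B(e^{\xi+i\theta})|\ge\sum_k\ell_\xi(\theta-\theta_k)\ge Th(z(e^{\xi+i\theta}))+\xi\varepsilon T/8 .$$

Thus $\Delta\le Ce^{-\xi\varepsilon T/8}$.

(b) Here $\mathcal B(\zeta)=\zeta^N$. On $|w|=e^\xi$, Lemma 11 gives

$$Th(z(w))-\log|\mathcal B(w)|\le-\varepsilon\xi T+C\xi^2T.$$

Any sufficiently small fixed $\xi$ makes $\Delta$ exponentially small. ∎

**Remark (The exact gain).** A polynomial basis must supply the maximum of $\varrho$ at every angle, while a rational basis can follow $\varrho$ locally. The best possible gain is $\kappa_P/\kappa_*$, which equals $\pi$ on $[-1,1]$.

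Suppose that running and terminal costs are discounted by $e^{-\gamma t}$. Rescaling $x$ and $u$ by $e^{-\gamma t/2}$ shifts $\Omega$ by $-\gamma/2$. For $\beta\in[-1,1]$ and $0\le\gamma<2$, the gain is therefore $\pi/\sqrt{1-\gamma/2}$.

### 4.2 Comparison with sampled ensembles

By Theorem 6(c), uniform samples fail at every order proportional to $T$. The next result locates the order at which they become accurate.

**Theorem 13 (Quadratic order of uniform sampling).** *There are $c,C,K>0$ such that, for large $T$, the uniform sample $\sigma$ of order $N$ has the following properties.*

*(a) If $T\le N\le T^2/(K\log T)$, some policy satisfies*

$$J_\sigma(u)\le\min J_\sigma+e^{-cT^2/N}\qquad\text{and}\qquad J(u)\ge e^{cT^2/N}\ge T^2.$$

*(b) If $N\ge T^2$, then $\operatorname{err}(\sigma)\le CT^2/N+e^{-cT}$.*

*Proof.* See Appendix B. ∎

Since $\min J_\sigma=O(T)$ by Lemmas 2 and 3, part (a) gives $\operatorname{err}(\sigma)\ge1-o(1)$ in its range.

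## 5 Conclusion

For the scalar linear ensemble on $[-1,1]$ with unit initial state, accurate long-horizon policy learning takes asymptotically $T$ Legendre moments or $T/\pi$ rational moments. Equally spaced samples need about $T^2$ agents for uniform relative accuracy. Moments thus have a quadratic advantage over uniform sampling, up to a logarithm, and the remaining gain among linear time-invariant models is exactly $\pi$.

We have not determined the best constant for nonlinear or time-varying models. The sampling bounds differ by a logarithmic factor, and for $N/T\to\infty$ the sampling lower bound concerns nearly optimal policies rather than the exact minimizer.

## Appendix A. Proof of Lemma 2

Put $F(z)=B_S(z)z/(z+1)$, and define $u$ on $[0,\infty)$ by $\hat u=F-1$. We use its restriction to $[0,T]$. Write $u=v-w$, where $\hat v=B_S-1$ and $\hat w=B_S/(z+1)$. Plancherel's theorem gives $\|w\|^2=1/2$.

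**Energy.** Since $B_S(-z)=1/B_S(z)$, partial fractions give

$$v(t)=\sum_{s\in S}c_se^{-st},\qquad c_s=-1/B_S'(s).$$

Expansion at infinity gives $\sum c_s=-2\sum s$. For $s\in S$ we have $\hat v(s)=-1$ and $\hat w(s)=0$. Hence

$$\|v\|^2=2\sum_{s\in S}s,\qquad\langle v,w\rangle=0,\qquad\int_0^\infty tv(t)^2\,dt=-\sum_{s\in S}c_sB_S'(s)=|S|.$$

Consequently, $\|u\|_{L^2(0,\infty)}^2=2\sum s+1/2$ and

$$\|u\|_{L^2(T,\infty)}\le\sqrt{|S|/T}+1\le C.$$

**States.** The Laplace transform of $x(\cdot,\beta)$ is $F(z)/(z-\beta)$. Its modulus on the imaginary axis is at most $1/|z+1|$.

For $\beta\le0$, put $r(t)=x(t,\beta)$. For $\beta>0$, put $r(t)=x(t,\beta)-F(\beta)e^{\beta t}$. In both cases, $\hat r$ is the orthogonal projection of $F(z)/(z-\beta)$ onto the Hardy space $H^2(\mathbb H)$. Therefore $\|r\|_{L^2(0,\infty)}^2\le1/2$. Since $\dot r=\beta r+u$,

$$r(T)^2=-2\int_T^\infty r(\beta r+u)\,dt\le C .$$

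At a positive node, the remaining term satisfies

$$|F(\beta)|e^{\beta t}\le\frac\beta{1+\beta}e^{-\beta(T-t)}.$$

Its terminal value and its $L^2[0,T]$ norm are both at most one. Each node thus has state cost at most $C$, and summing with the weights proves the lemma. ∎

## Appendix B. Proof of Theorem 13

**Part (a).** Let $n=\lfloor\theta T\rfloor$, where $0<\theta<1/4$ is a small constant chosen below.

*A polynomial that the sample underestimates.* We move zeros of a Chebyshev polynomial onto the grid, as in Adcock et al. (2019). Rescale $\Omega$ to $[-1,1]$, with coordinate $r$. The nodes become $g_j=1-(j-1)d$, where $d=2/(N-1)$. Put $k=\lfloor n^2d/100\rfloor$. In the stated range, $k\le n<N$ and $k\ge c_1T^2/N$, with $c_1>0$ depending only on $\theta$.

The zeros $r_j=\cos((2j-1)\pi/2n)$ of the Chebyshev polynomial $\mathcal T_n$ satisfy

$$1-r_j\le5j^2/n^2\le jd/20\qquad(j\le k).$$

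Define

$$p(r)=\mathcal T_n(r)\prod_{j=1}^k\frac{r-g_j}{r-r_j}.$$

This polynomial vanishes at $g_1,\dots,g_k$. At every other node, the factor with $j=1$ is at most $2$, and the others are at most $1$ because $g_j\le r_j$ for $2\le j\le k$. Hence $|p|\le2$ at all nodes.

Since $n^2d\to\infty$, there is $r_*\in[1-2d/3,1-d/3]$ with $|\mathcal T_n(r_*)|=1$. For $j\le k$,

$$|r_*-g_j|\ge jd/6,\qquad|r_*-r_j|\le\max(d,jd/20).$$

Therefore $|p(r_*)|\ge c\,3^k$.

Return to the variable $\beta$, and let $\beta_*$ correspond to $r_*$. Then $b-\beta_*\le C/T$. The zeros of $p$ lie in $\Omega$ and its leading coefficient is at most $C^n$, so $|p(z)|\le C^n(1+|z|)^n$.

*Realization by a policy.* Let $\varphi(z)=(1-e^{-z})/z$, and define $v$ by

$$\hat v(z)=e^{-(z+b)T/2}\,p(z)\,\big(\varphi(z)/\varphi(b)\big)^{n+1}.$$

The function $\varphi^{n+1}$ is the transform of a B-spline of degree $n$. Thus $v$ is bounded and supported in $[T/2,T/2+n+1]\subset[0,T]$. Since $|\varphi(i\omega)|\le3/(1+|\omega|)$, Plancherel's theorem gives $\|v\|\le C^{n+1}e^{-bT/2}$, with $C$ independent of $\theta$. Fix $\theta$ so small that $e^{b(n+1)}\sqrt T\|v\|\le1$ for large $T$.

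The terminal response to $v$ is $y_T=pW$, where

$$W(\beta)=e^{(\beta-b)T/2}\big(\varphi(\beta)/\varphi(b)\big)^{n+1}.$$

On the real line, $-1<(\log\varphi)'<0$, so $0\le(\log W)'\le T/2$. Hence $0<W\le1$ on $\Omega$, and $W(\beta_*)\ge c$.

If $\beta\ge0$ and $t\ge T/2+n+1$, then $|y_t(\beta)|\le|y_T(\beta)|$. In all other cases, the choice of $\theta$ gives $|y_t(\beta)|\le1$. These estimates and (9) show that

$$J^0_\sigma(v)\le CT,\qquad J^0(v)\ge cT^{-2}9^k .$$

Both policies $u_\sigma\pm2^{-k}v$ have sampled cost $\min J_\sigma+4^{-k}J_\sigma^0(v)$. By (2), one of them has true cost at least $cT^{-2}(9/4)^k$. Since $k\ge c_1T^2/N\ge c_1K\log T$, a sufficiently large $K$ absorbs the powers of $T$ and proves (a).

**Part (b).** Let $n=\lceil(\kappa_P+1)T\rceil$. By Lemmas 10 and 11, each $x_t$ is within uniform distance $e^{-cT}M_t$ of a polynomial $p$ of degree less than $n$.

The distribution functions of $\sigma$ and $\mu$ differ by at most $1/N$. We integrate by parts and apply the $L^2$ Markov inequality $\|p'\|_\mu\le Cn^2\|p\|_\mu$ (Hille et al., 1937):

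$$\big|\|p\|_\sigma^2-\|p\|_\mu^2\big|\le\frac2N\int_\Omega|pp'|\,d\beta\le\frac{CT^2}N\|p\|_\mu^2 .$$

For $N\ge T^2$, it follows that

$$\big|\|x_t\|_\sigma-\|x_t\|_\mu\big|\le\frac{CT^2}N\|x_t\|_\mu+Ce^{-cT}M_t .$$

The triangle inequality and (13) give (b), after decreasing $c$. ∎
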